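# Level spacings at the hard edge of the chiral Gaussian unitary ensemble: A short derivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann, Gorski and Kieburg expressed the spacing distribution between the $k$th and $(k+1)$st smallest eigenvalues of the chiral Gaussian unitary ensemble as a $k$-fold integral over a determinant of size $N_{\rm f}+\nu+k$. We give a short, self-contained proof of their formula for every matrix size $n>k$, every integer number $\nu\geq0$ of zero modes, and $N_{\rm f}\geq0$ flavours with distinct positive masses. For $k=n-1$ their determinant factorises and reproduces the joint density of all eigenvalues. Integrating out an eigenvalue above the gap then removes one row and one column. The same identity gives the normalisation, and no formula for averages of characteristic polynomials is needed. We also prove their hard edge limit, pointwise in the spacing and at fixed $k$, $\nu$, $N_{\rm f}$ and rescaled masses, including the exchange of limit and integration.

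## 1. Introduction

The distance between neighbouring eigenvalues is one of the oldest observables by which a physical spectrum is compared with random matrix theory [1]. Close to a spectral edge, its distribution depends on which pair of neighbours is chosen. An important example is the origin of the Dirac spectrum in Quantum Chromodynamics. It is modelled by the hard edge of the chiral Gaussian unitary ensemble ($\chi$GUE), with $\nu$ zero modes and $N_{\rm f}$ massive quark flavours [2]. A recent review of hard edges is [3].

Exact results for individual eigenvalues at this edge have a long history. Without flavours, Forrester and Hughes [4] wrote the joint density of the two smallest eigenvalues as a determinant of size $\nu+2$. Forrester and Witte [5] characterised the first spacing, in squared variables, through Painlevé systems. Masses were included for the smallest eigenvalue in [6, 7]. Damgaard and Nishigaki [8] then obtained the joint density of any fixed number of smallest eigenvalues, which for $k+1$ of them involves a determinant of size $N_{\rm f}+\nu+2k$. Fredholm determinants provide another approach [9], and the Jacobi ensemble has recently been treated by both methods [10].

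Akemann, Gorski and Kieburg [11] found a formula for the $k$th spacing with a determinant of size only $N_{\rm f}+\nu+k$, together with its large-$n$ limit. They identify the integral over the eigenvalues above the gap with a partition function of $N_{\rm f}+\nu+2k$ flavours, and evaluate it with a theorem of Akemann and Vernizzi [12]. Next they merge $\nu$ masses by l'Hôpital's rule, split the Vandermonde determinants so that they cancel against a prefactor, and rearrange columns and rows with Laguerre recurrences. The normalisation is taken from a second known formula.

Here we show that all of these steps can be dropped, because the final determinant can be verified directly by downward induction on $k$. For $k=n-1$ nothing is integrated, and the matrix is a product of two matrices that become triangular in a Newton basis. The step from $k+1$ to $k$ is one expansion along the last row and column. This argument allows coinciding nodes from the outset and never divides by a difference of eigenvalues. It also needs only that the polynomial columns be orthogonal to the kernel, so it applies to the columns of [11] as they stand. All the properties of Laguerre polynomials that we use, including the limit, follow from the Rodrigues formula.

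Several ingredients are borrowed. The shift of the spectrum in Section 2 is that of [4, 6–8, 11]. The induction step adapts Dyson's integration theorem [13], in the proof by bordered determinants given in [14, Lemma 7.5], where it is credited to Verbaarschot. Other extensions of the theorems of Dyson and Andréief appear in [15, 16]. Up to row and column operations, our lemma is a confluent case of the formula of [12], whose proof combines Dyson's theorem with a second induction. We do not use that formula. The results are those of [11], and our contribution is the shorter route to them.

Section 2 reduces the spacing distribution and its normalisation to one type of integral. Section 3 evaluates this integral and gives the formula at finite $n$. The hard edge limit is taken in Section 4, and Section 5 concludes.

## 2. Joint Density and Level Spacing Distributions

Throughout, $\nu,N_{\rm f}\geq0$ and $1\leq k\leq n-1$ are integers, and the masses $m_1,\ldots,m_{N_{\rm f}}$ are positive and pairwise distinct. Empty products and empty determinants equal $1$. We write $\Delta_n(\{x\})=\prod_{i<j}(x_j-x_i)$.

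The unordered eigenvalues $x_j>0$ of the $\chi$GUE have the joint density

$$
P(x_1,\ldots,x_n)=\frac1Z\,\Delta_n(\{x^2\})^2\prod_{j=1}^n\Big(x_j^{2\nu+1}e^{-x_j^2}\prod_{f=1}^{N_{\rm f}}(x_j^2+m_f^2)\Big),
\tag{1}
$$

where $Z$ is the normalising constant. The distance $s>0$ between the $k$th and $(k+1)$st smallest eigenvalue has the density

$$
p_{k,n}(s)=\frac{n!}{(k-1)!\,(n-k-1)!}\int_0^\infty dx_k\int_{[0,x_k]^{k-1}}dx_1\cdots dx_{k-1}\int_{[x_k+s,\infty)^{n-k-1}}dx_{k+2}\cdots dx_n\;P\big|_{x_{k+1}=x_k+s}.
\tag{2}
$$

The prefactor counts the ways of assigning labels to the two neighbours and to the eigenvalues below and above them. As in [11], we abbreviate

$$
\widetilde s=x_k+s,\qquad \widetilde m_f=\sqrt{\widetilde s^{\,2}+m_f^2},\qquad \widetilde x_j=\sqrt{\widetilde s^{\,2}-x_j^2}\quad(j\leq k).
\tag{3}
$$

Given a weight $w$, real nodes $\xi_1,\ldots,\xi_M$ and integers $0\leq r\leq N$, define the polynomial

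$$
J_r(v_1,\ldots,v_r)=\int\prod_{i=r+1}^N dv_i\,w(v_i)\;\Delta_N(\{v\})^2\prod_{i=1}^N\prod_{a=1}^M(\xi_a-v_i).
\tag{4}
$$

We will need it for the reflected Laguerre weights $w_\alpha(v)=(-v)^\alpha e^v$ on $v<0$, with integer $\alpha\geq0$.

First, the substitution $v_j=-x_j^2$ in (1) gives

$$
Z=2^{-n}J_0,\qquad\text{with } N=n,\quad w=w_\nu,\quad \xi=(m_1^2,\ldots,m_{N_{\rm f}}^2).
\tag{5}
$$

Second, in (2) let $v_1,\ldots,v_{n-1}$ be the numbers $\widetilde s^{\,2}-x_j^2$ for $j\neq k+1$, in this order. Then

$$
\Delta_n(\{x^2\})^2=\Delta_{n-1}(\{v\})^2\prod_{i=1}^{n-1}v_i^2 .
$$

Each eigenvalue above the gap has $v<0$ and contributes $v^2e^{-x^2}x\,dx=\frac12e^{-\widetilde s^{\,2}}w_2(v)\,dv$. For every $j\neq k+1$, the factor $x_j^{2\nu}\prod_f(x_j^2+m_f^2)$ becomes $(\widetilde s^{\,2}-v)^\nu\prod_f(\widetilde m_f^2-v)$. The innermost integral in (2) therefore equals

$$
\frac{2^{k+1-n}}{Z}\,F\,J_k(\widetilde x_1^2,\ldots,\widetilde x_k^2),\qquad\text{with } N=n-1,\quad w=w_2,\quad \xi=(\underbrace{\widetilde s^{\,2},\ldots,\widetilde s^{\,2}}_{\nu},\widetilde m_1^2,\ldots,\widetilde m_{N_{\rm f}}^2),
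\tag{6}
$$

where

$$
F=\widetilde s^{\,2\nu+1}e^{-(n-k)\widetilde s^{\,2}}\prod_{f=1}^{N_{\rm f}}\widetilde m_f^2\prod_{j=1}^k\widetilde x_j^4\,x_j\,e^{-x_j^2}.
\tag{7}
$$

This is already the prefactor of the final result. The mutual repulsion of the $k$ lowest eigenvalues and their mass terms stay inside $J_k$, so they will not have to be cancelled later.

## 3. Analysis at Finite Matrix Size

### 3.1. Integrating a bordered kernel determinant

Let $w\geq0$ be a weight with finite moments, monic orthogonal polynomials $\pi_j$ and squared norms $h_j>0$. For $N\geq1$ put

$$
K(v,v')=\sum_{j=0}^{N-1}\frac{\pi_j(v)\pi_j(v')}{h_j},\qquad \omega_a(v)=\prod_{i=1}^a(v-\xi_i).
$$

The nodes $\xi_i$ may coincide. We border the kernel by columns and rows of the following kind.

- **Columns.** For $d=1,\ldots,M$, the polynomial $g_d$ has degree $N+d-1$ and leading coefficient $\kappa$. It is orthogonal to all polynomials of degree below $N$.
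- **Rows.** For $a=1,\ldots,M$, the linear functional $\ell_a$ on polynomials vanishes on all multiples of $\omega_a$.

Set $V=\prod_{a=1}^M\ell_a(\omega_{a-1})$ and

$$
D_r(v_1,\ldots,v_r)=\det\left[\begin{array}{c|c}\ell_a\,g_d&\ell_a\,K(\cdot,v_{c'})\\ \hline g_d(v_c)&K(v_c,v_{c'})\end{array}\right]_{\substack{a,d=1,\ldots,M\\ c,c'=1,\ldots,r}}.
\tag{8}
$$

**Lemma.** *For $0\leq r\leq N$ and all real $v_1,\ldots,v_r$,*

$$
\kappa^M\,V\,J_r=(N-r)!\;h_0\cdots h_{N-1}\;D_r.
\tag{9}
$$

*Proof.* For $r=N$ the matrix in (8) is the product

$$
\left[\begin{array}{c|c}\ell_a\,g_d&\ell_a\,\pi_j\\ \hline g_d(v_c)&\pi_j(v_c)\end{array}\right]
\left[\begin{array}{c|c}\mathbf 1_M&0\\ \hline 0&\pi_j(v_{c'})/h_j\end{array}\right],\qquad j=0,\ldots,N-1 .
$$

The second factor has determinant $\Delta_N(\{v\})/(h_0\cdots h_{N-1})$.

In the first factor, move the $g_d$ behind the $\pi_j$, which gives the sign $(-1)^{MN}$. The columns now belong to polynomials of degrees $0,1,\ldots,M+N-1$. After extracting $\kappa^M$, we may replace them by any monic polynomials of these degrees. We take $\omega_0,\ldots,\omega_{M+N-1}$, where the list of nodes is continued by $\xi_{M+c}=v_c$.

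Row $i$ annihilates $\omega_i,\omega_{i+1},\ldots$, so the matrix is triangular. Its diagonal entries are $\ell_a(\omega_{a-1})$ and $\omega_M(v_c)\prod_{i<c}(v_c-v_i)$. The first factor thus has determinant

$$
(-1)^{MN}\kappa^MV\,\Delta_N(\{v\})\prod_{c=1}^N\omega_M(v_c)=\kappa^MV\,\Delta_N(\{v\})\prod_{c=1}^N\prod_{a=1}^M(\xi_a-v_c).
$$

This proves (9) for $r=N$.

Now let $r<N$ and let $A$ be the matrix of $D_r$. The matrix of $D_{r+1}(v_1,\ldots,v_r,v)$ is $A$ bordered by a column $\mathbf b(v)$, a row $\mathbf c(v)$ and the corner $K(v,v)$. Expanding along this border,

$$
D_{r+1}=K(v,v)\det A-\operatorname{tr}\big[\operatorname{adj}(A)\,\mathbf b(v)\,\mathbf c(v)\big],
$$

where $\operatorname{adj}$ denotes the adjugate. The column $\mathbf b(v)$ arises by applying the row functionals of $A$ to $K(\cdot,v)$. The row $\mathbf c(v)$ has the entries $g_d(v)$ and $K(v,v_{c'})$. By orthogonality,

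$$
\int dv\,w(v)K(\cdot,v)g_d(v)=0,\qquad \int dv\,w(v)K(\cdot,v)K(v,v_{c'})=K(\cdot,v_{c'}).
$$

Hence $\int dv\,w\,\mathbf b\,\mathbf c=A\operatorname{diag}(\mathbf 0_M,\mathbf 1_r)$, and the trace integrates to $r\det A$. Since $\int dv\,w(v)K(v,v)=N$, we obtain

$$
\int dv\,w(v)\,D_{r+1}(v_1,\ldots,v_r,v)=(N-r)\,D_r .
$$

Integrating (9) for $r+1$ over its last variable therefore gives (9) for $r$. ∎

### 3.2. Laguerre polynomials and the normalisation

For integers $j\geq0$ and $\gamma\geq-j$, let $\phi_j^\gamma(v)=v^\gamma L_j^{(\gamma)}(-v)$, where $L_j^{(\gamma)}$ is the generalised Laguerre polynomial. The Rodrigues formula and its binomial expansion read

$$
\phi_j^\gamma(v)=\frac{1}{j!}(1+\partial_v)^j\,v^{j+\gamma}=\sum_{l\geq\max(0,\gamma)}\binom{j+\gamma}{l}\frac{v^l}{(l-\gamma)!}.
\tag{10}
$$

The first expression shows that

$$
(1+\partial_v)^i\,\phi_j^\gamma=\frac{(j+i)!}{j!}\,\phi_{j+i}^{\gamma-i}.
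\tag{11}
$$

It also gives $j!\,e^v\phi_j^\gamma=\partial_v^j(v^{j+\gamma}e^v)$. For $\gamma\geq0$ and any polynomial $f$ we can integrate by parts $j$ times without boundary terms:

$$
j!\int_{-\infty}^0dv\,e^v\phi_j^\gamma(v)f(v)=(-1)^j\int_{-\infty}^0dv\,e^v\,v^{j+\gamma}f^{(j)}(v).
$$

This vanishes if $\deg f<j$. If $f$ is monic of degree $j$, it equals $(-1)^\gamma j!\,(j+\gamma)!$. For the weight $w_\alpha$, the hypotheses of the lemma on the polynomials are thus met by

$$
\pi_j(v)=j!\,L_j^{(\alpha)}(-v),\qquad h_j=j!\,(j+\alpha)!,\qquad g_d(v)=v^{-\alpha}\phi_N^{\alpha+d-1}(v),\qquad \kappa=\frac1{N!}.
\tag{12}
$$

With $G_q=\prod_{j=0}^{q-1}j!$ we have $h_0\cdots h_{N-1}=G_NG_{N+\alpha}/G_\alpha$.

We first apply the lemma to (5). We take $r=0$ and $\ell_af=f(m_a^2)$, for which $V=\Delta_{N_{\rm f}}(\{m^2\})$. The result is

$$
Z=2^{-n}(n!)^{N_{\rm f}+1}\,\frac{G_nG_{n+\nu}}{G_\nu}\,\frac{W_n}{\Omega(m)},
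\tag{13}
$$

where

$$
W_n=\det\Big[m_a^{2(\nu+b-1)}L_n^{(\nu+b-1)}(-m_a^2)\Big]_{a,b=1}^{N_{\rm f}},\qquad \Omega(m)=\Delta_{N_{\rm f}}(\{m^2\})\prod_{f=1}^{N_{\rm f}}m_f^{2\nu}.
\tag{14}
$$

In particular, $W_n\neq0$.

### 3.3. The $k$th spacing distribution at finite $n$

We now apply the lemma to (6), with $\alpha=2$, $N=n-1$ and $M=\nu+N_{\rm f}$. The rows are chosen as

$$
\ell_af=\Big[v^{-2}(1+\partial_v)^{a-1}v^2f(v)\Big]_{v=\widetilde s^{\,2}}\quad(a=1,\ldots,\nu),\qquad \ell_{\nu+b}f=f(\widetilde m_b^2)\quad(b=1,\ldots,N_{\rm f}).
$$

For $a\leq\nu$, the value $\ell_af$ is $f^{(a-1)}(\widetilde s^{\,2})$ plus multiples of lower derivatives at the same point. Hence $\ell_a$ vanishes on multiples of $\omega_a=(v-\widetilde s^{\,2})^a$, and $\ell_a(\omega_{a-1})=(a-1)!$. Likewise, $\ell_{\nu+b}$ vanishes on multiples of $\omega_{\nu+b}$, and $\ell_{\nu+b}(\omega_{\nu+b-1})=m_b^{2\nu}\prod_{f<b}(m_b^2-m_f^2)$. Thus $V=G_\nu\,\Omega(m)$.

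To name the entries of $D_k$, define for $a,d\geq1$

$$
\mathsf L_{a,d}(y)=y^{2(d-a)}L_{n+a-2}^{(d-a+2)}(-y^2),
\tag{15}
$$

$$
\mathsf K_{a-1}(y,z)=\frac{2\,(n-1)!}{(n+a-2)!}\sum_{j=0}^{n-2}\frac{(j+a-1)!}{(j+2)!}\,y^{2-2a}L_{j+a-1}^{(3-a)}(-y^2)\,L_j^{(2)}(-z^2).
\tag{16}
$$

By (12) we have $g_d(y^2)=\mathsf L_{1,d}(y)$ and $K(y^2,z^2)=\frac12\mathsf K_0(y,z)$. Moreover, $v^2g_d=\phi_{n-1}^{d+1}$ and $v^2\pi_j=j!\,\phi_j^2$. So (11) gives, for $a\leq\nu$,

$$
\ell_a\,g_d=\frac{(n+a-2)!}{(n-1)!}\,\mathsf L_{a,d}(\widetilde s),\qquad \ell_a\,K(\cdot,z^2)=\frac{(n+a-2)!}{(n-1)!}\,\frac12\,\mathsf K_{a-1}(\widetilde s,z).
$$

Taking these factors out of the first $\nu$ rows and the last $k$ columns, we find

$$
D_k(\widetilde x_1^2,\ldots,\widetilde x_k^2)=\frac{2^{-k}\,G_{n+\nu-1}}{((n-1)!)^\nu\,G_{n-1}}\,\det\mathsf B,
$$

with

$$
\mathsf B=\left[\begin{array}{c|c}
\mathsf L_{a,d}(\widetilde s)&\mathsf K_{a-1}(\widetilde s,\widetilde x_{c'})\\ \hline
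\mathsf L_{1,d}(\widetilde m_b)&\mathsf K_0(\widetilde m_b,\widetilde x_{c'})\\ \hline
\mathsf L_{1,d}(\widetilde x_c)&\mathsf K_0(\widetilde x_c,\widetilde x_{c'})
\end{array}\right]_{\substack{a=1,\ldots,\nu;\ b=1,\ldots,N_{\rm f}\\ c,c'=1,\ldots,k\\ d=1,\ldots,N_{\rm f}+\nu}}.
\tag{17}
$$

Here $h_0\cdots h_{n-2}=G_{n-1}G_{n+1}$, and the lemma yields

$$
J_k(\widetilde x_1^2,\ldots,\widetilde x_k^2)=2^{-k}(n-k-1)!\,((n-1)!)^{N_{\rm f}}\,\frac{G_{n+1}G_{n+\nu-1}}{G_\nu}\,\frac{\det\mathsf B}{\Omega(m)}.
\tag{18}
$$

We insert (13) and (18) into (6) and (2). The factors $\Omega(m)$ and $G_\nu$ cancel, while $G_{n+1}/G_n=n!$ and $G_{n+\nu}/G_{n+\nu-1}=(n+\nu-1)!$. This proves the first main result of [11].

**Theorem 1.** *Let $\nu,N_{\rm f}\geq0$ and $1\leq k<n$ be integers, and let the masses be positive and pairwise distinct. With the notation (3) and (14)–(17), for every $s>0$,*

$$
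\begin{aligned}
p_{k,n}(s)={}&\frac{2\,n!}{(k-1)!\,n^{N_{\rm f}}\,(n+\nu-1)!\;W_n}\int_0^\infty dx_k\int_{[0,x_k]^{k-1}}dx_1\cdots dx_{k-1}\\
&\times\widetilde s^{\,2\nu+1}e^{-(n-k)\widetilde s^{\,2}}\prod_{f=1}^{N_{\rm f}}\widetilde m_f^2\prod_{j=1}^k\Big(\widetilde x_j^4\,x_j\,e^{-x_j^2}\Big)\det\mathsf B .
\end{aligned}
\tag{19}
$$

The kernel $\mathsf K_{a-1}(y,z)$ is written $\widetilde K^{(a-1)}_{2,n-1}(-y^2,-z^2)$ in [11]. The restriction on the masses only prevents (19) from taking the form $0/0$. Since (2) is continuous in the masses, the remaining cases are limits of (19).

As an example, take $n=2$, $k=\nu=1$ and $N_{\rm f}=0$. Then $\mathsf L_{1,1}(y)=3+y^2$ and $\mathsf K_0=1$, so $\det\mathsf B=\widetilde s^{\,2}-\widetilde x_1^2=x_1^2$. Formula (19) becomes

$$
p_{1,2}(s)=2\int_0^\infty dx_1\,x_1^3\,\widetilde s^{\,3}\,(\widetilde s^{\,2}-x_1^2)^2\,e^{-x_1^2-\widetilde s^{\,2}},
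$$

which is (2) with $Z=1$.

## 4. Asymptotics at the Hard Edge

We keep $k$, $\nu$ and $N_{\rm f}$ fixed, write $M=\nu+N_{\rm f}$, and scale

$$
s=\frac{\sigma}{\sqrt n},\qquad m_f=\frac{\mu_f}{\sqrt n},\qquad x_j=\frac{\lambda_j}{\sqrt n}.
$$

Multiplied by $\sqrt n$, the variables (3) become

$$
\widetilde\sigma=\lambda_k+\sigma,\qquad \widetilde\mu_f=\sqrt{\widetilde\sigma^2+\mu_f^2},\qquad \widetilde\lambda_j=\sqrt{\widetilde\sigma^2-\lambda_j^2}.
\tag{20}
$$

Below, $C$ denotes constants that may depend on $k,\nu,N_{\rm f},\sigma$ and the $\mu_f$, but not on $n$ or the $\lambda_j$.

### 4.1. The matrix entries

Fix $\gamma$ and let $j/n\to\tau>0$. Then $n^{-l}\binom{j+\gamma}{l}\to\tau^l/l!$. Whenever $j+\gamma\leq2n$, this coefficient is at most $2^l/l!$. The modified Bessel function satisfies $y^\gamma I_\gamma(2y)=\sum_{l\geq\max(0,\gamma)}y^{2l}/(l!\,(l-\gamma)!)$. Termwise comparison with (10) therefore gives, for $y>0$,

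$$
\phi_j^\gamma(y^2/n)\longrightarrow(y\sqrt\tau)^\gamma I_\gamma(2y\sqrt\tau),\qquad 0\leq\phi_j^\gamma(y^2/n)\leq(\sqrt2\,y)^\gamma I_\gamma(2\sqrt2\,y)\leq C_\gamma e^{3y}.
\tag{21}
$$

Only finitely many values of $\gamma$ occur below, and $j+\gamma\leq2n$ holds for all of them once $n\geq M$.

For the polynomial entries we get

$$
n^{-2}\,\mathsf L_{a,d}\Big(\frac y{\sqrt n}\Big)=y^{-4}\,\phi_{n+a-2}^{d-a+2}\Big(\frac{y^2}n\Big)\longrightarrow \mathcal L_{a,d}(y):=y^{d-a-2}I_{d-a+2}(2y).
\tag{22}
$$

For the kernel, comparing coefficients in (10) shows that $\frac{j!}{(j+2)!}L_j^{(2)}(-v)=\phi_{j+2}^{-2}(v)$. Hence

$$
n^{-3}\,\mathsf K_{a-1}\Big(\frac y{\sqrt n},\frac z{\sqrt n}\Big)=\frac{2}{y^4}\,\frac1n\sum_{j=0}^{n-2}\Big(\prod_{i=1}^{a-1}\frac{j+i}{n-1+i}\Big)\,\phi_{j+a-1}^{3-a}\Big(\frac{y^2}n\Big)\,\phi_{j+2}^{-2}\Big(\frac{z^2}n\Big).
\tag{23}
$$

The product in brackets lies in $[0,1]$ and tends to $\tau^{a-1}$ for $j=\lfloor n\tau\rfloor$. We read the sum as an integral over $\tau\in(0,1)$ and use bounded convergence. With $I_{-2}=I_2$ and $\tau=T^2$, the limit of (23) is

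$$
\mathcal K_{a-1}(y,z):=4\,y^{-1-a}z^{-2}\int_0^1dT\;T^a\,I_{3-a}(2yT)\,I_2(2zT).
\tag{24}
$$

Let $\mathcal B$ be the matrix (17) with $\mathsf L,\mathsf K$ replaced by $\mathcal L,\mathcal K$, and with $\widetilde s,\widetilde m_b,\widetilde x_c$ replaced by $\widetilde\sigma,\widetilde\mu_b,\widetilde\lambda_c$. We have shown that $n^{-2M-3k}\det\mathsf B\to\det\mathcal B$.

In the same way,

$$
W_n=\det\big[\phi_n^{\nu+b-1}(\mu_a^2/n)\big]\longrightarrow W:=\det\Big[\mu_a^{\nu+b-1}I_{\nu+b-1}(2\mu_a)\Big]_{a,b=1}^{N_{\rm f}}.
\tag{25}
$$

To see that $W\neq0$, note that $Z$ is at least its value at zero masses. That value is $2^{-n}n!\,G_nG_{n+M}/G_M$, by (13) without flavours and with $\nu$ replaced by $M$. Since $\Omega(\mu)=\Omega(m)\prod_{i=\nu}^{M-1}n^i$, equation (13) implies

$$
\frac{W_n}{\Omega(\mu)}\geq\frac{G_\nu}{G_M}\prod_{i=\nu}^{M-1}\frac{(n+i)!}{n!\,n^i}\geq\frac{G_\nu}{G_M}>0 .
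$$

### 4.2. The limiting spacing distribution

The powers of $n$ in $n^{-1/2}p_{k,n}(\sigma/\sqrt n)$ cancel. Indeed, $n!/(n^{N_{\rm f}}(n+\nu-1)!)\sim n^{1-M}$, the factor $F\,dx_1\cdots dx_k$ contributes $n^{-M-3k-1/2}$, and $\det\mathsf B$ contributes $n^{2M+3k}$.

It remains to take the limit under the integral. For $0\leq\lambda_j\leq\lambda_k$, all the arguments (20) lie between $\sigma$ and $\widetilde\sigma+C$. By (21)–(23), every rescaled entry of $\mathsf B$ is then bounded by $Ce^{6\widetilde\sigma}$. The exponential factors in $F$ tend to $e^{-\widetilde\sigma^2}$, and for $n\geq k+1$ they are at most $e^{-\widetilde\sigma^2/(k+1)}$. The rescaled integrand is thus bounded by $C\exp[C\lambda_k-\lambda_k^2/(k+1)]$, which is integrable over the region $0\leq\lambda_j\leq\lambda_k$. Dominated convergence gives the second main result of [11], where $\lambda_k$ is called $\chi$.

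**Theorem 2.** *Fix integers $k\geq1$ and $\nu,N_{\rm f}\geq0$, fix pairwise distinct $\mu_f>0$, and set $m_f=\mu_f/\sqrt n$. Then for every $\sigma>0$,*

$$
\lim_{n\to\infty}\frac1{\sqrt n}\,p_{k,n}\Big(\frac\sigma{\sqrt n}\Big)=\frac{2}{(k-1)!\;W}\int_0^\infty d\lambda_k\int_{[0,\lambda_k]^{k-1}}d\lambda_1\cdots d\lambda_{k-1}\;\widetilde\sigma^{2\nu+1}e^{-\widetilde\sigma^2}\prod_{f=1}^{N_{\rm f}}\widetilde\mu_f^2\prod_{j=1}^k\big(\widetilde\lambda_j^4\lambda_j\big)\det\mathcal B,
\tag{26}
$$

*where $W$ is given by (25) and, with the same index ranges as in (17),*

$$
\mathcal B=\left[\begin{array}{c|c}
\widetilde\sigma^{\,d-a-2}I_{d-a+2}(2\widetilde\sigma)&\mathcal K_{a-1}(\widetilde\sigma,\widetilde\lambda_{c'})\\ \hline
\widetilde\mu_b^{\,d-3}I_{d+1}(2\widetilde\mu_b)&\mathcal K_0(\widetilde\mu_b,\widetilde\lambda_{c'})\\ \hline
\widetilde\lambda_c^{\,d-3}I_{d+1}(2\widetilde\lambda_c)&\mathcal K_0(\widetilde\lambda_c,\widetilde\lambda_{c'})
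\end{array}\right].
$$

For explicit evaluation, Lommel's integrals turn (24) at $a=1$ into

$$
\mathcal K_0(y,z)=2\,\frac{zI_1(2z)I_2(2y)-yI_1(2y)I_2(2z)}{y^2z^2(z^2-y^2)},\qquad \mathcal K_0(y,y)=\frac{2}{y^4}\Big(I_2(2y)^2-I_1(2y)I_3(2y)\Big).
$$

The first of these closed forms carries an extra factor $4$ in the arXiv version of [11]. This is a misprint, as the value $\mathcal K_0(0,0)=1/6$ shows, and it does not affect the definition (24) used there.

For $k=1$ and $\nu=N_{\rm f}=0$, the limit (26) reduces to

$$
4\int_0^\infty d\lambda\;\lambda(\lambda+\sigma)\,e^{-(\lambda+\sigma)^2}\Big(I_2(2\widetilde\lambda)^2-I_1(2\widetilde\lambda)I_3(2\widetilde\lambda)\Big),\qquad \widetilde\lambda=\sqrt{\sigma(2\lambda+\sigma)},
$$

in agreement with [11] and with the joint density found in [4].

## 5. Conclusion

The spacing formula of [11] follows from one identity, (9), used once for the eigenvalues above the gap and once for the normalisation. The identity also accounts for the size of the determinant. Each zero mode or flavour supplies one bordering row and column. Each of the $k$ eigenvalues below the gap supplies one row and column of the kernel, left over after the other eigenvalues have been integrated out.

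The lemma holds for general weights with finite moments. The Gaussian weight enters through the shift in Section 2, which keeps the polynomials of Laguerre type. The proof needs $\nu$ to be an integer, since $\nu$ counts nodes. We have not addressed the rate of convergence in $n$, nor the numerical comparisons in [11] with the bulk and the soft edge.
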